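# BAdam Revisited: A Short Proof of Descent for Block Coordinate Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the theorem of Luo, Yu and Li that BAdam with deterministic gradients is a descent method with $\mathcal O(\delta^{-2})$ complexity. We compare both the decrease of the loss and the squared gradient norm with a single quantity, the sum of the inner products between momenta and steps. The argument needs no recursion for the momentum error. It also permits a larger learning rate, independent of the gradient bound. One term of the originally printed constant lacks a factor of $K$, the number of inner steps. We recover the corrected inequality for every $K$, and the printed one for $K\le 8G/\lambda$, where $G$ bounds the gradients and $\lambda$ is Adam's stability constant. A counterexample shows that the printed one is false for $K>64G/\lambda$.

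## 1 Introduction

Optimizer states account for much of the memory needed to finetune a large language model with Adam [1]. BAdam, introduced by Luo, Yu and Li [2], reduces this cost through block coordinate descent (BCD). It runs $K$ Adam steps on one block of parameters, discards the optimizer states, and moves to the next block.

**Backgrounds.** The main theorem of [2] (Theorem 2.1, stated formally as Theorem D.4) says that, with exact gradients, a pass over all blocks lowers the loss by a multiple of the squared gradient norm. Its proof writes each block update as a preconditioned gradient step plus an error. It bounds that error through a self-referential inequality for the drift of the inner iterates, substitutes the bound into an approximate descent inequality, and uses it again to pass to the full gradient.

This decomposition can be avoided. An Adam step may be poorly aligned with the gradient, but each of its coordinates has the sign of the momentum. We therefore measure progress against the momentum.

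**Main results.** Our contributions are the following.

- **(C.1)** We prove the descent theorem in three short steps, using the mean value theorem, the triangle inequality and Cauchy–Schwarz; see Theorem A.3. The admissible learning rate grows by the factor $\max\{K,12G/\lambda\}$. For losses bounded below, the bounded gradient assumption can be dropped.
- **(C.2)** We identify a missing factor in the constant of [2, Theorem D.4] and determine the necessary correction to within a factor of 8; see Section 2.2.

Table 1 sets the two analyses side by side.

| Analysis | Largest learning rate | Steps are compared with | Intermediate results |
|---|---|---|---|
| Luo, Yu and Li [2] | $\frac{\lambda}{2\bar LK}\min\{\frac1K,\frac{\lambda}{12G}\}$ | first gradient of the block | two lemmas, two corollaries |
| This note | $\frac{\lambda}{2\bar LK}$ | current momentum | none |

*Table 1: Summary of the two proofs. Here $\bar L$ is the largest block smoothness constant.*

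## 2 The BAdam Method

### 2.1 Algorithm Description and Convergence Result

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable. Fix $\alpha,\lambda>0$, $\beta_1,\beta_2\in[0,1)$ and an integer $K\ge1$. Vector norms are Euclidean.

**Block partition.** Block-epoch $t$ moves the parameters from $\theta^t$ to $\theta^{t+1}$. The coordinates are split into $D$ blocks, numbered in the order of their visits. The partition and the order may depend on $t$. We write $\nabla_i\mathcal L$ for the gradient in block $i$, padded with zeros to a vector in $\mathbb R^d$. Suppressing $t$, let $x_{i,k}\in\mathbb R^d$ be the whole parameter vector after $k$ steps on block $i$, so that
$$
x_{1,0}=\theta^t,\qquad x_{i+1,0}=x_{i,K},\qquad \theta^{t+1}=x_{D,K}.
$$

**Adam steps.** Let $g_{i,k}=\nabla_i\mathcal L(x_{i,k-1})$. The moments restart from zero on each block, so their bias-corrected values are
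$$
\hat m_{i,k}=\sum_{j=1}^k\frac{(1-\beta_1)\beta_1^{k-j}}{1-\beta_1^k}\,g_{i,j},\qquad
\hat v_{i,k}=\sum_{j=1}^k\frac{(1-\beta_2)\beta_2^{k-j}}{1-\beta_2^k}\,g_{i,j}^2. \tag{1}
$$
For $k=1,\dots,K$, the update is
$$
x_{i,k}=x_{i,k-1}-s_{i,k},\qquad s_{i,k}=\frac{\alpha\,\hat m_{i,k}}{\sqrt{\hat v_{i,k}}+\lambda}. \tag{2}
$$
Squares, roots and quotients act coordinatewise. The only property of (1) that we use is that *both sums are convex combinations*.

**Convergence result.** Appendix A contains the precise version of the following statement and its complete proof.

**Theorem 2.1 (informal).** *For a smooth loss with bounded gradients along the trajectory, and for $\alpha\le\lambda/(2\bar LK)$, deterministic BAdam satisfies*
$$
\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\le-\Omega(\alpha K)\,\|\nabla\mathcal L(\theta^t)\|^2 .
$$
*If the loss is bounded below, some iterate among the first $\mathcal O(\delta^{-2})$ has gradient norm at most $\delta$.*

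### 2.2 Analysis of the Original Constant

Theorem D.4 of [2] assumes Assumptions A.1 and A.2 below, together with
$$
0<\lambda<1<G,\qquad \alpha\le\frac{\lambda}{2\bar LK}\min\Big\{\frac1K,\frac{\lambda}{12G}\Big\}. \tag{3}
$$
Its conclusion is the case $c=1$ of the inequality
$$
\begin{gathered}
\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\le-\frac{\alpha K}{C(c)}\|\nabla\mathcal L(\theta^t)\|^2,\\
C(c)=16G\left(1+\frac{2\alpha^2KL^2D}{\lambda^2}\Big(\frac{4\bar L^2\alpha^2K^3}{\lambda^6}+c\Big)\right).
\end{gathered}\tag{4}
$$
In the last line of the estimate of $\|\bar\theta_i^t-\theta^t\|^2$ in [2], the coefficient $2\alpha^2K^2/\lambda^2$ becomes $2\alpha^2K/\lambda^2$. Restoring the lost factor gives $c=K$.

We prove (4) for every $c\ge K\lambda/(8G)$ in Corollary A.4, and disprove it for every $0<c<K\lambda/(64G)$ in Proposition B.1. In particular:

- The corrected statement, with $c=K$, always holds.
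- The printed statement, with $c=1$, holds for $K\le8G/\lambda$. At the usual value $\lambda=10^{-8}$, this includes all $K\le8\cdot10^8$.
- The printed statement is false for $K>64G/\lambda$, so some correction is unavoidable.

## 3 Brief Literature Review

**Block coordinate descent.** The closest work is [2], to which the algorithm and the descent theorem are due. Passing from block gradients to the full gradient through the distance travelled in one cycle follows Beck and Tetruashvili [3]. Pairing a sufficient decrease bound with a gradient bound is the scheme formalized by Attouch, Bolte and Svaiter [4]. Bounding the error of an outdated gradient by the lengths of the intervening steps is classical for asynchronous methods; see Bertsekas and Tsitsiklis [5]. We apply this last idea to the restarted momentum, which is an average of gradients fewer than $K$ steps old.

**Convergence of Adam.** Li, Rakhlin and Jadbabaie [6] use the convex combination property and the resulting bounds on the adaptive step sizes. They also obtain gradient bounds from function values, as we do in Remark A.6. The squared momentum weighted by the adaptive step sizes appears in the Lyapunov function of Barakat and Bianchi [7]. Zhu and Huang [8] control the momentum error of proximal Adam through past steps. These analyses concern Adam without restarts.

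**Related block methods.** MISA [9] has a stochastic guarantee for sampled blocks, with an extra momentum step after each inner loop. DECA [10] treats decentralized stochastic block-wise Adam, and bAdag [11] is a block version of AdaGrad. We know of no earlier simplification of the proof in [2].

## 4 Conclusion and Discussions on Limitations

The descent property of BAdam follows from two facts: the momentum averages nearby gradients, and the step rescales the momentum by positive factors bounded above and below. The particular averaging weights play no role.

**Limitations.** Like the original theorem, ours concerns exact gradients and needs a learning rate that shrinks with $\lambda$. For $8G/\lambda<K\le64G/\lambda$, we obtain (4) with $c=8$ but do not decide the printed case $c=1$.

## Appendix A: Convergence Analysis

We state the assumptions and the theorem, derive its consequences, and then prove it. The assumptions are those of [2], except that we do not need $\lambda<1<G$.

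**Assumption A.1.** There are $L,\bar L>0$ such that $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le L\|x-y\|$ for all $x,y$, and $\|\nabla_i\mathcal L(x)-\nabla_i\mathcal L(y)\|\le\bar L\|x-y\|$ whenever $x$ and $y$ differ only in block $i$.

**Assumption A.2.** In every block-epoch, $\|g_{i,k}\|\le G$ for all $i$ and $k$.

**Theorem A.3 (descent method).** *Let Assumptions A.1 and A.2 hold, and let $\alpha\le\lambda/(2\bar LK)$. Then every block-epoch satisfies*
$$
\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\le-\frac{\alpha K}{C_*}\|\nabla\mathcal L(\theta^t)\|^2,\qquad
C_*=4\Big(G+\lambda+\frac{DL^2\alpha^2K^2}{\lambda}\Big).
$$

The learning rate condition gives $C_*\le4(G+\lambda)+D\lambda L^2/\bar L^2$. This bound does not involve $\alpha$ or $K$, which justifies the factor $\Omega(\alpha K)$ in Theorem 2.1.

**Corollary A.4 (original form).** *Under Assumptions A.1 and A.2 and condition (3), inequality (4) holds for every $c\ge K\lambda/(8G)$.*

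*Proof.* Condition (3) implies $\alpha\le\lambda/(2\bar LK)$, and
$$
C(c)\ge16G+\frac{32Gc\,DL^2\alpha^2K}{\lambda^2}\ge4(G+\lambda)+\frac{4DL^2\alpha^2K^2}{\lambda}=C_*.\qquad\square
$$

**Corollary A.5 (first-order complexity).** *In the setting of Theorem A.3, suppose that $\Delta=\mathcal L(\theta^0)-\inf\mathcal L$ is finite. Then $\min_{0\le t<T}\|\nabla\mathcal L(\theta^t)\|\le\delta$ for every positive integer $T\ge C_*\Delta/(\alpha K\delta^2)$.*

*Proof.* Summing the theorem over $t<T$ gives $\sum_{t<T}\|\nabla\mathcal L(\theta^t)\|^2\le C_*\Delta/(\alpha K)$. $\square$

**Proof of Theorem A.3.** Fix a block-epoch, and define
$$
\ell_i=\sum_{k=1}^K\|s_{i,k}\|,\qquad R=\Big(\sum_{i=1}^D\ell_i^2\Big)^{1/2},\qquad W=\sum_{i,k}\langle\hat m_{i,k},s_{i,k}\rangle .
$$

*Step 1: $W$ bounds the steps and the momenta.* By (1) and Assumption A.2, every denominator in (2) lies in $[\lambda,G+\lambda]$. Hence $\lambda s^2\le\alpha\hat ms$ and $\alpha\hat m^2\le(G+\lambda)\hat ms$ in each coordinate of each step. Summing, and using $\ell_i^2\le K\sum_k\|s_{i,k}\|^2$, gives
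$$
R^2\le\frac{\alpha K}{\lambda}W,\qquad \sum_{i,k}\|\hat m_{i,k}\|^2\le\frac{G+\lambda}{\alpha}W. \tag{5}
$$

*Step 2: the loss falls by at least $W/2$.* The mean value theorem gives a point $\xi_i$ on the segment from $x_{i,0}$ to $x_{i,K}$ with
$$
\mathcal L(x_{i,0})-\mathcal L(x_{i,K})=\sum_k\langle\nabla_i\mathcal L(\xi_i),s_{i,k}\rangle .
$$
The convex hull of $x_{i,0},\dots,x_{i,K}$ has diameter at most $\ell_i$, and its points differ only in block $i$. So every $g_{i,j}$ is within $\bar L\ell_i$ of $\nabla_i\mathcal L(\xi_i)$, and so is each convex combination $\hat m_{i,k}$. Replacing $\nabla_i\mathcal L(\xi_i)$ by $\hat m_{i,k}$ therefore changes the sum by at most $\bar L\ell_i^2$. Summing over $i$ and using (5),
$$
\mathcal L(\theta^t)-\mathcal L(\theta^{t+1})\ge W-\bar LR^2\ge\Big(1-\frac{\alpha\bar LK}{\lambda}\Big)W\ge\frac W2. \tag{6}
$$

*Step 3: $W$ bounds the gradient.* The blocks are orthogonal, so every iterate of the block-epoch is within $R$ of $\theta^t$. Thus every $g_{i,j}$, and hence every $\hat m_{i,k}$, is within $LR$ of $\nabla_i\mathcal L(\theta^t)$. It follows that $\|\nabla_i\mathcal L(\theta^t)\|^2\le2\|\hat m_{i,k}\|^2+2L^2R^2$. Summing over $i$ and $k$ and using (5),
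$$
K\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2(G+\lambda)}{\alpha}W+\frac{2DL^2\alpha K^2}{\lambda}W=\frac{C_*}{\alpha}\cdot\frac W2 .
$$
Together with (6), this proves the theorem. $\square$

**Remark A.6 (bounded gradients are automatic).** The first inequality in (5) and Step 2 do not use $G$. They also apply to the first $k\le K$ steps of a single block, giving $\mathcal L(x_{i,k})\le\mathcal L(x_{i,0})$. Hence every iterate $x$ has $\mathcal L(x)\le\mathcal L(\theta^0)$. By smoothness,
$$
\inf\mathcal L\le\mathcal L\big(x-\nabla\mathcal L(x)/L\big)\le\mathcal L(x)-\|\nabla\mathcal L(x)\|^2/(2L).
$$
So if $\Delta<\infty$, the other hypotheses of Theorem A.3 imply Assumption A.2 with $G=\sqrt{2L\Delta}$.

## Appendix B: Necessity of the Correction

This appendix is independent of the proof above. In the example, updating the first block cancels a large partial derivative in the second.

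**Proposition B.1 (counterexample).** *Fix $0<\lambda<1<G$, the parameters $\alpha,K,\beta_1,\beta_2$, and $0<c<K\lambda/(64G)$. There is a smooth, compactly supported loss on $\mathbb R^2$, with $D=2$, for which Assumptions A.1 and A.2 and condition (3) hold, but (4) fails at $\theta^0=0$.*

*Proof.* Take $b>0$, $a\in(0,1]$, and $\eta>0$ small enough that (3) holds with $\bar L=\eta$. For $\theta=(u,w)$, set
$$
h=\frac{\alpha Ka}{a+\lambda},\qquad q(u,w)=au+bw(u+h),\qquad r=\|\theta\| .
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\varepsilon\in(0,1]$, let $\varphi(\theta)=\chi(\varepsilon\log(r/h))$ with $\varphi(0)=1$, and put $\mathcal L=\varphi q$. Then $\mathcal L$ agrees with $q$, along with its derivatives, for $r\le h$, and vanishes for $r\ge he^{1/\varepsilon}$.

*The assumptions.* Let $M=2b+2/(\alpha K)$, so that $M\ge2b+a/h$. For $r\ge h$,
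$$
|q|\le Mr^2,\qquad\|\nabla q\|\le Mr,\qquad\|\nabla\varphi\|\le\kappa\varepsilon/r,\qquad\|\nabla^2\varphi\|\le\kappa\varepsilon/r^2,
$$
where $\kappa$ depends only on $\chi$ and matrices carry the operator norm. The product rule gives $\|\nabla^2\mathcal L-\varphi\nabla^2q\|\le3\kappa\varepsilon M$ everywhere. Choose $\varepsilon$, independently of $a$, to make this at most $\eta$. Since $\nabla^2q$ has zero diagonal and norm $b$, Assumption A.1 holds with $L=b+\eta$ and $\bar L=\eta$.

The gradient is $L$-Lipschitz and vanishes for $r\ge he^{1/\varepsilon}$, so $\|\nabla\mathcal L\|\le Lhe^{1/\varepsilon}$ everywhere. As $h\to0$ when $a\to0$, Assumption A.2 holds for all small $a$.

*The first block-epoch.* Update $u$ first. On the segment from $(0,0)$ to $(-h,0)$ we have $\partial_u\mathcal L=a$. Hence $\hat m=a$ and $\hat v=a^2$, and each of the $K$ steps lowers $u$ by $h/K$. At $(-h,0)$ we have $\partial_w\mathcal L=0$, so $w$ does not move. The loss falls by $ah$, whereas $\|\nabla\mathcal L(0)\|^2\ge b^2h^2$. Inequality (4) would therefore require
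$$
\frac{\alpha^2K^2b^2}{a+\lambda}\le C(c)=16G+\frac{64G\alpha^2K(b+\eta)^2}{\lambda^2}\Big(\frac{4\eta^2\alpha^2K^3}{\lambda^6}+c\Big).
$$
Suppose this held for all admissible $a,\eta,b$. Divide by $\alpha^2Kb^2$, and let $a\to0$, then $\eta\to0$, then $b\to\infty$. The result is $K/\lambda\le64Gc/\lambda^2$, contradicting the choice of $c$. $\square$
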